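# The Exact Efficiency Ratio of Multiuser Greedy Scheduling in Two-User Cell Networks, and the Limits of Local Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiuser Greedy Maximum Weight (MGMW) algorithm schedules wireless networks that contain two-user broadcast and multiple access channels. For single-hop i.i.d. traffic, Sridharan, Koksal and Uysal-Biyikoglu placed its efficiency ratio between two multiuser local pooling factors. In this paper, we prove a lower bound that is never smaller than theirs and can be larger by any factor. The new bound is exact in *cell networks*, where the multiuser links are disjoint and the two edges of each have the same interferers. In these networks, for both fixed and variable rates, the efficiency ratio equals the ordinary local pooling factor of the conflict graph of the cells. Every other network with disjoint multiuser links contains a certain three-edge path. With fixed rates, the known upper bound on this path is always 1, while the infimum of the efficiency ratio is exactly 3/4. Moreover, the ratio is not a piecewise rational function of the rates, so no local pooling formula of the usual linear programming type is exact in general. Finally, we determine which networks with disjoint multiuser links make MGMW throughput optimal for all fixed rates.

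## I. INTRODUCTION

Greedy link scheduling is a standard substitute for the throughput optimal, but costly, Maximum Weight scheduler [2]. Its performance is measured by the efficiency ratio $\gamma^*$, the largest fraction of the optimal stability region that it is guaranteed to stabilize. In this paper we study this ratio when the network contains two-user Broadcast Channels (BC) and Multiple Access Channels (MAC).

For point-to-point links the question is settled. Dimakis and Walrand [3] introduced local pooling, and Joo, Lin and Shroff [4], [5] showed that $\gamma^*$ equals the local pooling factor of the conflict graph. Later work classified the networks with factor 1 under node exclusive interference [6], enlarged the known stability region [7], and treated fading [8], [9].

Sridharan, Koksal and Uysal-Biyikoglu [1] added multiuser links to the model and proposed the MGMW scheduler. Their main result is the pair of bounds $\sigma_M^L\le\gamma^*\le\sigma_M^U$ for fixed multiuser rates, with an analogue for variable rates. This leaves open whether either bound is exact, and whether some other pooling factor is. We know of no later work that narrows the gap.

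We first prove a lower bound $\sigma_M^C\ge\sigma_M^L$ for all networks. It uses a new test for *cells*, which are unpaired edges and isolated pairs whose two edges have the same interferers. When every edge lies in a cell, the bound is exact and does not depend on the rates. In the same networks, $\sigma_M^L$ can be arbitrarily small, and the variable rate lower bound of [1] is zero as soon as a strictly convex BC region is present.

We then show that, for fixed rates and disjoint multiuser links, this is as far as local pooling can go. Any network that is not made of cells contains a three-edge path on which, for suitable rates, MGMW is unstable although $\sigma_M^U=1$. On this path $\gamma^*$ is not even piecewise rational in the rates. The instability is a growing oscillation. Such oscillations are known for random access [10] and for multi-hop MaxWeight [11], and adversarial fading can degrade greedy scheduling on three links [8]. Our example has static channels and single-hop traffic, and its arrivals may be constant.

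Section II describes the model and Section III gives the general lower bound. Section IV treats cell networks. Section V treats the path and the resulting classification. The main proofs are in the appendices.

## II. SYSTEM MODEL

We use the model of [1]. The network has a finite set $\mathcal E$ of edges. Edge $l$ has a capacity $c_l>0$, a main interference set $X_l$, and a secondary interference set $Y_l$ of edges with which it can be paired. The sets $X_l$ and $Y_l$ are disjoint, and both relations are symmetric.

A *link* is a single edge (point-to-point link) or a pair $(k,l)$ with $k\in Y_l$ (multiuser link). Let $\mathcal L$ be the set of links. Two links *conflict* if they share an edge, or if an edge of one lies in an interference set of an edge of the other. The multiuser links are *disjoint* if $|Y_l|\le1$ for all $l$. A *subnetwork* is obtained by deleting edges, together with the links that contain them.

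Each link $m$ has a set $\mathcal A_m\subset\mathbb R_+^{\mathcal E}$ of rate vectors supported on its edges. The point-to-point link $l$ has the single rate $c_l$. For a multiuser link $(k,l)$ there are two models.

* *Fixed rates.* There is one rate pair $(c_{kl},c_{lk})$, with $c_{kl}<c_k$, $c_{lk}<c_l$ and $c_{kl}/c_k+c_{lk}/c_l>1$.
* *Variable rates.* The set $\mathcal A_m$ is a compact, convex, down-closed region with axis intercepts $c_k$ and $c_l$. Gaussian BC and MAC regions are examples.

A *decision* selects pairwise non-conflicting links and a rate vector for each. We record it as $(r,\chi)$, where the service vector $r$ is the sum of these rate vectors, and $\chi_m\in\{0,1\}$ indicates whether link $m$ is selected. The optimal stability region $\Lambda$ is the down-closed convex hull of the service vectors.

The queue lengths are nonnegative reals. The scheduler chooses $r(t)$ after seeing $Q(t)$, and
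$$Q(t+1)=(Q(t)-r(t))^++A(t+1).$$
The arrival vectors are i.i.d. with mean $\lambda$ and finite second moments, and may be correlated across edges. The network is *stable* if $\limsup_n\frac1n\sum_{t<n}\mathbb E|Q(t)|<\infty$ from every initial state, where $|\cdot|$ is the Euclidean norm. We write $Co$ for the convex hull.

## III. THE MGMW ALGORITHM AND A SHARPER POOLING CONDITION

At queue state $q$, link $m$ has weight $W_m(q)=\max_{a\in\mathcal A_m}\langle a,q\rangle$. MGMW selects a heaviest link with a maximizing rate vector, deletes that link and all conflicting links, and repeats until none remain. Point-to-point links win ties against multiuser links, and other ties are broken arbitrarily. The efficiency ratio $\gamma^*$ is the supremum of all $\gamma$ such that MGMW is stable for every arrival law with mean in $\gamma\Lambda$.

Let $V(q)=\max_mW_m(q)$. Let $\mathsf G(q)$ be the set of limits of decisions that MGMW may take at states $q_n\to q$. These are the decisions available when the fluid state is $q$.

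We recall the fixed rate bounds of [1]. Call $L\subseteq\mathcal L$ a *candidate set* if it is the set of heaviest links at some $q\neq0$. Let $\tilde{\mathsf R}_L$ consist of the service vectors in $\mathsf G(q)$, over all such $q$, with the entries outside the edges of $L$ set to zero. This set is described only in words in [1], and we have used the reading that its fluid argument requires. Write $a_m$ for the rate vector of link $m$. Then
$$\sigma_M^L=\sup\{\sigma\mid \forall L,\ \forall\nu\in Co(\tilde{\mathsf R}_L),\ \forall\mu\in\Lambda,\ \exists m\in L:\ \sigma\langle a_m,\mu\rangle<\langle a_m,\nu\rangle\},$$
$$\sigma_M^U=\inf\{\sigma\mid \nu\in\sigma\Lambda\text{ for some }L\text{ and some }\nu\in Co(\tilde{\mathsf R}_L)\}.$$

### A. Performance Characterization Using Cells

**Definition 1.** A *cell* is either an edge $l$ with $Y_l=\emptyset$, or a pair of edges $\{k,l\}$ with $Y_k=\{l\}$, $Y_l=\{k\}$ and $X_k=X_l$.

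For a cell $i$, let $q^i$ be the restriction of a vector $q$ to its edges. Let $\mathcal R_i$ be the down-closed convex hull of the rate vectors of its links. The *weight* and the *load* of the cell are
$$h_i(q^i)=\max_{a\in\mathcal R_i}\langle a,q^i\rangle,\qquad \rho_i(\lambda)=\min\{\rho\ge0\mid\lambda^i\in\rho\mathcal R_i\}.$$
For $(\nu,x)\in Co(\mathsf G(q))$, let $x_i$ be the sum of $x_m$ over the links of the cell. This is the fraction of time during which the cell is active.

**Definition 2.** A vector $\lambda$ is *pooled* if, for every $q\ne0$ and every $(\nu,x)\in Co(\mathsf G(q))$, at least one of the following holds.

(i) Some link $m$ has a rate vector $a\in\mathcal A_m$, vanishing wherever $q$ does, with $\langle a,q\rangle=V(q)$ and $\langle a,\lambda\rangle<\langle a,\nu\rangle$.

(ii) Some cell $i$ has $h_i(q^i)=V(q)$ and $\rho_i(\lambda)<x_i$.

Let $\sigma_M^C$ be the supremum of all $\sigma$ such that every $\lambda\in\sigma\Lambda$ is pooled.

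With fixed rates, a heaviest link has no empty edge, so (i) is the test of [1]. Hence $\sigma_M^C\ge\sigma_M^L$.

In both models $\sigma_M^C>0$. Indeed, some heaviest link has $x_m\ge1/|\mathcal L|$. Take its mean rate vector and set the entries on empty edges to zero. The result $a$ satisfies $\langle a,\nu\rangle\ge|a|^2/|\mathcal L|$, and $|a|\ge V(q)/|q|$ is bounded away from zero. So (i) holds for all small $\lambda$.

**Theorem 1.** *In every network, with fixed or variable rates, MGMW is stable whenever $\lambda\in\sigma\Lambda$ with $\sigma<\sigma_M^C$. Thus $\gamma^*\ge\sigma_M^C$.*

*Proof:* See Appendix A. ∎

The proofs in [1], [3], [4] show that the largest weight always decreases. Test (ii) does not give this. The weight of a cell can rise while the cell is active for more than its load, because its queue vector can rotate. We show that such states lie in at most two sectors of the cell's queue plane, and we cut these sectors off with additional faces of the Lyapunov function.

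## IV. EXACT PERFORMANCE OF MGMW IN CELL NETWORKS

A *cell network* is one in which every edge belongs to a cell. This is the case, for instance, when base stations serve fixed pairs of users and interference is specified between base stations. Let $H$ be the graph whose vertices are the cells, two cells being adjacent when their links conflict.

Let $\mathcal P(H)$ be the convex hull of the indicator vectors of independent sets of $H$. For a nonempty set $S$ of cells, let $\mathcal M_S$ be the set of indicator vectors of maximal independent sets of $H[S]$. The local pooling factor of $H$ [4], [5] is
$$\sigma(H)=\min\{\sigma\mid x\in\sigma\mathcal P(H)\text{ for some }S\ne\emptyset\text{ and some }x\in Co(\mathcal M_S)\}.\tag{1}$$

**Theorem 2.** *In a cell network, with fixed or variable rates,*
$$\gamma^*=\sigma_M^C=\sigma(H).$$
*With fixed rates, this value also equals $\sigma_M^U$.*

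*Proof:* See Appendix B. ∎

In particular, using the whole multiuser capacity region costs nothing in efficiency ratio in a cell network. The next two examples compare Theorem 2 with the earlier lower bounds.

**Example 1.** Let $K>1$, and give one cell the rates $c_k=K$, $c_l=1$ and $a=(c_{kl},c_{lk})=(1,1-\frac1{2K})$. The set $\{(k,l)\}$ is a candidate set. Taking $\nu=a$ and $\mu=(K,0)$ gives $\sigma_M^L\le|a|^2/K<2/K$. The true value is $\sigma(H)$ for every $K$.

**Example 2.** Suppose a link $(k,l)$ has a strictly convex BC region. Apply the variable rate condition of [1, Definition 5] to $\{(k,l)\}$ with $\mu=(c_k,0)$. It requires $\sigma c_k<c_{kl}$ at every boundary point with positive coordinates. Since $c_{kl}$ can be arbitrarily small, the lower bound of [1, Theorem 4] is zero. Theorem 1 gives a positive bound, which is exact in cell networks.

## V. PERFORMANCE OF MGMW OUTSIDE CELL NETWORKS

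All rates in this section are fixed.

### A. A Three-Edge Path

Consider three edges, where $(1,2)$ is a multiuser link and edge 3 interferes with edge 1 only. Under node exclusive interference, this is a node that broadcasts to two neighbors, one of which transmits to a fourth node. Put $\alpha=c_{12}/c_1$ and $\beta=c_{21}/c_2$.

**Theorem 3.** *On the three-edge path, for all fixed rates, $\sigma_M^U=1$ and $\gamma^*\ge1-\beta(1-\beta)\ge3/4$.*

*Proof:* See Appendix C. ∎

**Theorem 4.** *For $M>3600$, let $\gamma_M^*$ be the efficiency ratio of the three-edge path with*
$$c_1=1,\quad c_2=M^2,\quad c_3=M,\quad \alpha=\tfrac12+\tfrac1M,\quad\beta=\tfrac12 .$$
*Then $\gamma_M^*\le\frac34+\frac{15}{\sqrt M}$, and $M(\gamma_M^*-\frac34)\to\infty$ as $M\to\infty$.*

*Proof:* See Appendix D. ∎

Hence the infimum of $\gamma^*$ on the path is exactly $3/4$. The mechanism is as follows. Once the multiuser link is selected, queue 2 grows and raises the weight of that link, so edge 3 is kept waiting. When edge 3 finally wins, edge 2 is served alongside it and empties. The weight of the multiuser link collapses, and much of the service offered to edge 2 is wasted. The cycle then repeats at a larger scale.

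These rates lie on the boundary of a Gaussian BC region. With logarithms to base $b$, edge 2 needs the power share $(b^{c_{21}}-1)/(b^{c_2}-1)$, and edge 1 can spare the share $(b^{c_1-c_{12}}-1)/(b^{c_1}-1)$. The first is larger for $b$ near 1 and smaller for large $b$, so they agree for some $b$.

Call a quantity *piecewise rational* if there are finitely many rational functions of the rates such that it always equals one of them. By Cramer's rule, the finite optimal value of a linear program whose coefficients are rational functions of the rates is piecewise rational. So is any selection from finitely many such values. This covers $\sigma_M^L$, $\sigma_M^U$ and $\sigma(H)$.

**Corollary 1.** *The efficiency ratio of the three-edge path is not piecewise rational.*

*Proof:* Otherwise $\gamma_M^*-3/4$ agrees with one rational function of $M$ along a sequence $M\to\infty$. That function tends to zero, so it is $O(1/M)$. This contradicts Theorem 4. ∎

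**Remark.** The rates of Theorem 4 violate the rate hypothesis of the tree result [1, Theorem 3]. We do not use that result, and as stated in the arXiv version it admits a counterexample. Take a node exclusive path with unit-capacity edges $0,\dots,5$, a BC link $(1,2)$ and a MAC link $(3,4)$, both with rates $(\frac34,\frac34)$. Let $p=(\frac54,1,1,1,1,\frac54)$. Let the arrival vector be $r+\epsilon p$, where $r$ is $(0,\frac34,\frac34,0,0,1)$ or its mirror image with equal probability. From the empty state, MGMW serves exactly $r$ in every slot, so the queues grow linearly. As $\epsilon\to0$, the mean arrival vector tends to a point of $\frac78\Lambda$.

### B. Classification of Networks with Disjoint Multiuser Links

**Theorem 5.** *Fix the edges and interference sets of a network whose multiuser links are disjoint. The following are equivalent.*

*(a) The network is a cell network.*

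*(b) In every subnetwork, $\gamma^*=\sigma_M^U$ for all fixed rates.*

*(c) In every subnetwork, $\gamma^*$ is piecewise rational in the fixed rates.*

*Moreover, $\gamma^*=1$ for all fixed rates if and only if the network is a cell network with $\sigma(H)=1$.*

*Proof:* Subnetworks of cell networks are cell networks, so (a) implies (b) and (c) by Theorem 2. If (a) fails, there are a multiuser link $(k,l)$ and an edge $j\in X_k\setminus X_l$. By disjointness, the subnetwork on $k,l,j$ is the three-edge path. Then (b) fails by Theorems 3 and 4, and (c) fails by Corollary 1.

For cell networks, the last statement follows from Theorem 2. In any other network, give the three edges above the rates and arrivals used for Theorem 4, and keep all other queues empty. A multiuser link with exactly one nonempty edge is never selected, because that edge alone is available and heavier. The three queues therefore evolve as on the path, and $\gamma^*<1$. ∎

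## VI. CONCLUSIONS

We sharpened the lower bound on the efficiency ratio of MGMW and found the exact ratio in cell networks, for fixed and variable rates. With fixed rates and disjoint multiuser links, these are precisely the networks in which the earlier upper bound is exact on every subnetwork for all rates. We have not given a formula for $\gamma^*$ in arbitrary networks, and Corollary 1 shows that no piecewise rational one exists. Our treatment of cells uses the geometry of the plane. Whether Theorem 2 extends to cells with three or more users remains open.

## APPENDIX A
## PROOF OF THEOREM 1

A *fluid path* is a Lipschitz function $q(t)\ge0$ such that, for almost every $t$,
$$\dot q=\lambda-\nu+\xi,\qquad(\nu,x)\in Co(\mathsf G(q)),\qquad0\le\xi\le\nu,\qquad\xi_l=0\text{ if }q_l>0.\tag{2}$$
Here $\xi$ is unused service. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. In each drift computation we therefore discard a null set of times, so that the finitely many functions involved are differentiable, and equal functions have equal derivatives.

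The first lemma is the standard fluid criterion [12], [13], in the form that we need.

**Lemma 1.** *Let $F$ be Lipschitz, positively homogeneous, and positive on $\mathbb R_+^{\mathcal E}\setminus\{0\}$. Suppose there is $\delta>0$ such that, on every fluid path, $\dot F\le-\delta$ at almost every time with $q\ne0$. Then the network is stable.*

*Proof:* There is $\tau>0$ such that every fluid path with $|q(0)|=1$ has $q(\tau)=0$. Put $K=|Q(0)|$ and $n=n(K)=\max(1,\lceil\tau K\rceil)$. We claim that, for some $\epsilon>0$, we have $|Q(n)|\le K/2$ whenever
$$K\ge1/\epsilon\quad\text{and}\quad\max_{t\le n}\Big|\sum_{s=1}^t(A(s)-\lambda)\Big|\le\epsilon K.$$

Otherwise take violating trajectories with $\epsilon\to0$, and scale time and space by $K$. The cumulative decisions and cumulative unused service are uniformly Lipschitz. Along a subsequence they converge uniformly, and so do the queues. MGMW is invariant under scaling of $Q$. Hence, far along the subsequence, all decisions at scaled times near $t$ are near $\mathsf G(q(t))$, and no service is unused on edges with $q_l(t)>0$. The limit is thus a fluid path with $|q(0)|=1$ and $|q(\tau)|\ge1/2$, a contradiction.

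By Kolmogorov's inequality, the condition on the arrivals fails with probability $O(1/K)$. Also, $|Q(n)|^2/K^2$ is dominated by $(1+|\sum_{s\le n}A(s)|/K)^2$, which converges in $L^1$ as $K\to\infty$. Therefore $\mathbb E|Q(n)|^2\le K^2/2+C$ for a constant $C$ and all initial states.

Apply this at the stopping times $t_0=0$, $t_{k+1}=t_k+n(|Q(t_k)|)$. It gives $\sup_k\mathbb E|Q(t_k)|^2<\infty$. The expected sum of $|Q(t)|$ over $[t_k,t_{k+1})$ is at most a constant times $1+\mathbb E|Q(t_k)|^2$. The first $k$ such intervals cover the first $k$ slots, so the network is stable. ∎

The next lemma supplies the additional faces. We drop the cell index, and write $\partial h(q)$ for the set of maximizers of $\langle a,q\rangle$ over $a\in\mathcal R$.

**Lemma 2.** *Let a cell have arrival vector $\lambda$ and load $\rho$, and let $\rho'>\rho$. There is a set $U$ of at most two linear forms such that, for all nonzero $q\ge0$ and all $a\in\partial h(q)$:*

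*(a) each $u\in U$ has $u(\lambda)<0$, and equals $h$ on exactly one ray;*

*(b) if $u\in U$ and $u(q)>h(q)$, then $u(a)\ge0$;*

*(c) if $u(q)<h(q)$ for all $u\in U$, then $\langle a,\lambda\rangle<\rho'|a|^2$.*

*Proof:* For a one-edge cell take $U=\emptyset$. For a two-edge cell, consider the compact set
$$B=\{(q,a)\mid q\ge0,\ h(q)=1,\ a\in\partial h(q),\ \langle a,\lambda\rangle\ge\rho'|a|^2\}.$$
For $(q,a)\in B$, put $v=\lambda-\rho'a$. Since $\langle q,\lambda\rangle\le\rho h(q)$,
$$\langle q,v\rangle<0\le\langle a,v\rangle.\tag{3}$$
So $v$ has a negative coordinate. If $v_1<0$, then $a_1>0$, and (3) forces $a_2>0$ and $v_2>0$. Thus $B$ is the disjoint union of two compact sets: $B_1$, on which $v_1<0<v_2$, and $B_2$, on which $v_2<0<v_1$. We construct one form for each of these sets that is nonempty. By symmetry, it suffices to treat $B_1$.

Choose $(p,b)\in B_1$ with $p_1/(p_1+p_2)$ minimal. Put $v=\lambda-\rho'b$ and $D=b_2p_1-b_1p_2$. By (3), $v_1D=b_2\langle p,v\rangle-p_2\langle b,v\rangle<0$, so $D>0$. Define
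$$u(q)=\frac{b_2q_1-b_1q_2}{D}.$$
Then $u(b)=0$, and so $u(\lambda)=u(v)<0$. Every $q$ can be written as
$$q=u(q)\,p+s\,b,\qquad s=\frac{p_1q_2-p_2q_1}{D}.$$

If $s=0$, then $q$ is on the ray through $p$, and $u(q)=h(q)$.

If $s>0$, then $h(q)\ge\langle b,q\rangle=u(q)+s|b|^2>u(q)$. Also $q_1/(q_1+q_2)<p_1/(p_1+p_2)$, so $(q/h(q),a)\notin B_1$ by minimality.

If $s<0$, then $u(q)p=q+|s|b$. Since $a\ne0$ and both coordinates of $b$ are positive,
$$u(q)=h(q+|s|b)\ge h(q)+|s|\langle a,b\rangle>h(q).$$
In this case put $e=a-b$. Optimality of $a$ and $b$ gives $\langle e,q\rangle\ge0\ge\langle e,p\rangle$. Hence
$$e_1|s|D=p_2\langle e,q\rangle-q_2\langle e,p\rangle\ge0,\qquad e_2|s|D=q_1\langle e,p\rangle-p_1\langle e,q\rangle\le0,$$
and so $u(a)=u(e)\ge0$.

This proves (a) and (b). Under the hypothesis of (c), the pair $(q/h(q),a)$ lies in neither $B_1$ nor $B_2$, which proves (c). ∎

We now prove the theorem. Let $\lambda\in\sigma\Lambda$ with $\sigma<\sigma_M^C$. For small $\epsilon>0$, the vector $\lambda'=\lambda+\epsilon\mathbf 1$ is pooled. Every cell has $\rho_i(\lambda')>\rho_i(\lambda)$, so we can choose $\delta>0$ with $\rho_i(\lambda')\ge\rho_i(\lambda)+2\delta$ for all $i$. Let $U_i$ be given by Lemma 2 with $\rho'=\rho_i(\lambda)+\delta$, and put
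$$F(q)=\max\big(\{V(q)\}\cup\{u(q^i)\mid i\text{ a cell},\ u\in U_i\}\big).$$
With $c=\min_lc_l/\sqrt{|\mathcal E|}$, we have $V(q)\ge c|q|$ and $h_i(q^i)\ge c|q^i|$. In particular, a rate vector that attains a positive value of $V$ or $h_i$ has norm at least $c$.

The links of a cell conflict with each other and with the same outside links. When MGMW selects one of them, all of them are available, so the selected rate vector lies in $\partial h_i(q^i)$. This property passes to limits and convex combinations. Reducing the rate of an empty edge also preserves membership in $\partial h_i(q^i)$. Thus (2) gives
$$\dot q^i=\lambda^i-x_ia^i\quad\text{for some }a^i\in\partial h_i(q^i).\tag{4}$$

Consider a time with $q\ne0$. Suppose first that $F=u(q^i)>h_i(q^i)$ for some $u\in U_i$. By (4) and Lemma 2,
$$\dot F=u(\lambda^i)-x_iu(a^i)\le u(\lambda^i)<0.$$
Otherwise $F=V$, and we apply Definition 2 to $\lambda'$.

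If (i) holds, then $V(q(\cdot))-\langle a,q(\cdot)\rangle$ is nonnegative and vanishes at the present time. Since $\langle a,\xi\rangle=0$,
$$\dot F=\langle a,\lambda-\nu\rangle<-\epsilon\langle a,\mathbf 1\rangle\le-\epsilon c.$$

If (ii) holds for cell $i$, then $F=h_i(q^i)$ and $x_i\ge\rho_i(\lambda)+2\delta$. Suppose $u(q^i)<h_i(q^i)$ for all $u\in U_i$. The same argument with $a^i$, followed by Lemma 2(c), gives
$$\dot F=\langle a^i,\lambda^i\rangle-x_i|a^i|^2\le-\delta c^2.$$
In the remaining case, $q^i$ lies on one of the rays of Lemma 2(a). At almost every such time $\dot q^i=\theta q^i$ for a scalar $\theta$. By (4), $\theta|q^i|^2\le(\rho_i(\lambda)-x_i)h_i(q^i)$. Hence $\dot F=\theta h_i(q^i)\le-2\delta c^2$.

The drift is uniformly negative in all cases, and Lemma 1 applies. ∎

## APPENDIX B
## PROOF OF THEOREM 2

A cell that is active for a fraction $x_i$ of the time can support exactly the vectors in $x_i\mathcal R_i$. Therefore
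$$\lambda\in\sigma\Lambda\iff(\rho_i(\lambda))_i\in\sigma\mathcal P(H).\tag{5}$$

*Lower bound.* Let $q\ne0$, and let $S$ be the set of heaviest cells. Near $q$, MGMW selects no link outside these cells until each of them is active or blocked. So for $(\nu,x)\in Co(\mathsf G(q))$, the vector $(x_i)_{i\in S}$, extended by zeros, lies in $Co(\mathcal M_S)$. If test (ii) fails for $\lambda\in\sigma\Lambda$, then $x_i\le\rho_i(\lambda)$ on $S$. By (1) and (5), this forces $\sigma\ge\sigma(H)$. With Theorem 1, we obtain $\sigma(H)\le\sigma_M^C\le\gamma^*$.

*Upper bound.* We use the traffic construction of [4]. Let $S$ and $x$ attain (1). Choose one edge $l_i$ in each cell $i\in S$. Let $p$ have entries $1/c_{l_i}$ on these edges and zeros elsewhere. For $I\subseteq S$, let $r_I$ serve the edges $l_i$, $i\in I$, at capacity.

In each slot, independently draw a maximal independent set $I$ of $H[S]$ whose mean indicator vector is $x$. Let the arrival vector be $r_I+\epsilon p$, and start from $Q(0)=0$. We show by induction that $Q(t)=t\epsilon p+r_I$ for $t\ge1$, where $I$ is the current draw. At this state the cells of $I$ are strictly heavier than all others. MGMW therefore serves their chosen edges at capacity and blocks the rest of $S$, leaving the backlog $t\epsilon p$.

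The queues thus grow linearly. By (5), the mean arrival vector tends to a point of $\sigma(H)\Lambda$ as $\epsilon\to0$. Hence $\gamma^*\le\sigma(H)$.

*The value of $\sigma_M^U$.* Let the rates be fixed. The heaviest links at $p$ are $L=\{l_i\mid i\in S\}$, and the construction shows that every $r_I$ used above lies in $\tilde{\mathsf R}_L$. Hence $\sigma_M^U\le\sigma(H)$.

Conversely, let $L$ be the set of heaviest links at some $q\ne0$, and let $S$ be the set of their cells. Every vector in $\tilde{\mathsf R}_L$ activates a maximal independent set of $H[S]$, using links of $L$. So each $\nu\in Co(\tilde{\mathsf R}_L)$ satisfies $\langle\nu^i,q^i\rangle=x_ih_i(q^i)$ on $S$, for some $x\in Co(\mathcal M_S)$. This gives $\rho_i(\nu)\ge x_i$, and (5) yields $\sigma_M^U\ge\sigma(H)$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

Put $z_j=q_j/c_j$, $\ell_j=\lambda_j/c_j$ and $d_j=c_j^2$. The point-to-point weights are $w_j=d_jz_j$, and the pair has weight $w_P=\alpha w_1+\beta w_2$. In these units, MGMW uses one of three schedules:
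$$\mathsf S=(1,0,0),\qquad\mathsf P=(\alpha,\beta,0),\qquad\mathsf T=(0,1,1).$$
It uses $\mathsf S$ if link 1 is selected first, $\mathsf P$ if the pair is, and $\mathsf T$ if link 2 or link 3 is. On a fluid path, let $x_S,x_P,x_T$ be their time fractions and let $s$ be the resulting service vector. Put $y=(1-\alpha)/\beta\in(0,1)$, so that $w_P=\alpha w_1+(1-\alpha)w_2/y$.

*The value of $\sigma_M^U$.* Each of the vectors
$$g^1=(1,y,1-y),\qquad g^2=\big(\tfrac{1-\beta}{\alpha},1,0\big),\qquad g^3=(1,0,1)$$
has inner product at most 1 with every schedule. A candidate set $L$ cannot contain both links 1 and 2, since $\alpha+\beta>1$. Choose $g^1$ if $L$ contains link 1 and the pair, $g^2$ if it contains the pair but not link 1, and $g^3$ if it contains link 1 but not the pair. If it contains neither, choose the unit vector of an edge in $L$. In every case the chosen vector has inner product exactly 1 with each member of $\tilde{\mathsf R}_L$. Since $\tilde{\mathsf R}_L\subset\Lambda$, it follows that $\sigma_M^U=1$.

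Now let $\lambda\in\sigma\Lambda$ with $\sigma<1$, and put $\bar\ell=\max(\ell_2,\ell_3)$. We prove stability in two cases, using Lemma 1.

*Case 1: $\ell_1/\alpha+\bar\ell<1$.* Let $F=z_1/\alpha+\max(z_2,z_3)$. If both terms are positive, then $\dot F\le\ell_1/\alpha+\bar\ell-1$. If only the second is positive, then $x_T=1$ and $\dot F\le\bar\ell-1$. If only the first is positive, then $x_S=1$ and $\dot F=(\ell_1-1)/\alpha$.

*Case 2: $\ell_2<\beta$.* Let $F=\max(w_1,w_2/y,w_3)$, and let $J$ be the set of maximizing indices. It suffices to find $j\in J$ with $s_j-\ell_j$ bounded below by a positive constant.

* If $J=\{3\}$, then $s_3=1$.
* If $2\in J$ and $1\notin J$, then $w_P>w_1$. So $x_S=0$ and $s_2\ge\beta$.
* If $1\in J$, then $\mathsf P$ is used only if $2\in J$, and $\mathsf T$ only if $3\in J$. Let $g$ be the restriction to $J$ of $g^1$ if $2\in J$, and of $g^3$ otherwise. Then $\langle g,s-\ell\rangle\ge1-\sigma$, so some $j\in J$ has $s_j-\ell_j\ge(1-\sigma)/2$.

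If neither case applies, then $\bar\ell\ge\ell_2\ge\beta$, and the vectors $g^2,g^3$ give
$$\sigma\ \ge\ (1-\beta)\frac{\ell_1}{\alpha}+\bar\ell\ \ge\ 1-\beta+\beta\bar\ell\ \ge\ 1-\beta+\beta^2.\tag{6}$$
This proves the theorem. ∎

## APPENDIX D
## PROOF OF THEOREM 4

We keep the notation of Appendix C. Now $d_1=1$, $d_2=M^4$ and $d_3=M^2$. Put $\eta=1/M$, so that $\alpha=\frac12+\eta$ and $y=1-2\eta$.

### A. The upper bound

Let $\delta=5/\sqrt M<1/12$ and $\ell^0=(\frac14+\delta,\frac12+\delta,\frac12)$. Consider any arrivals with
$$\ell_j^0\le A_j(t)/c_j\le\ell_j^0+\delta/4\qquad\text{for all }j,t.$$
These include constant arrivals and nondegenerate independent ones. Time sharing between $\mathsf S$ and $\mathsf T$ shows that the mean lies in $(\frac34+3\delta)\Lambda$. We prove that the queues grow linearly from a large initial state. We work in discrete time, where each $w_j$ changes by at most $d_j$ per slot.

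**Lemma 3.** *Let $t_0$ be an $\mathsf S$ slot with $\omega=w_1(t_0)\ge2d_2/\eta$. Let $t_1$ be the next $\mathsf P$ slot, and let $t_2$ be the first $\mathsf S$ slot after $t_1$. These times may be infinite. Then:*

*(a) the interval $[t_0,t_2)$ contains at most $N=\lceil5\omega/(\delta d_2)\rceil$ slots of type $\mathsf S$;*

*(b) $t_2-t_0\ge\eta\omega/(2d_3)$.*

*Proof:* (a) Otherwise there is an $\mathsf S$ slot $t'<t_1$ such that $[t_0,t')$ contains exactly $N$ slots of type $\mathsf S$. Put $n=t'-t_0\ge N$. The other $n_T=n-N$ slots are of type $\mathsf T$. So $w_1\ge\omega-N\ge\omega/2$ on $[t_0,t']$.

We first check that $w_2<w_1$ on this interval. In an $\mathsf S$ slot, $w_P\le w_1$, which means $w_2\le(1-2\eta)w_1$. After that slot, $w_2-w_1\le-\eta\omega+d_2+1<0$. A $\mathsf T$ slot increases $w_1$ and replaces $w_2$ by at most $\max(w_2,d_2)$, so it preserves $w_2<w_1$.

Hence link 3 is heaviest in each of these $\mathsf T$ slots. In such a slot $w_3\ge\omega-N\ge d_3$, so queue 3 uses all its service, and afterwards $w_3\ge\omega-N-d_3$. Since $w_3(t_0)\le\omega$ and $w_3$ increases in $\mathsf S$ slots,
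$$\big(\tfrac12+\tfrac\delta4\big)n-n_T\ \ge\ z_3(t')-z_3(t_0)\ \ge\ -\frac n{d_3}-1.$$
Using $w_2(t')<w_1(t')\le\omega+n$, we obtain
$$\frac{\omega+n}{d_2}\ \ge\ z_2(t')\ \ge\ \big(\tfrac12+\delta\big)n-n_T\ \ge\ \Big(\frac{3\delta}4-\frac1{d_3}\Big)n-1.$$
As $1/d_2+1/d_3\le\delta/4$ and $\omega\ge d_2$, this gives $n\le4\omega/(\delta d_2)<N$, a contradiction.

(b) Suppose $t_2-t_0<\eta\omega/(2d_3)$. Then $w_1\ge3\omega/4$ on $[t_0,t_2]$. Let $\tau\le t_2$ be the first slot after $t_1$ in which link 1 or link 3 is selected first.

A $\mathsf P$ slot raises $w_P$ by at least $\delta d_2/2-1>d_3$. After it, the pair is strictly heavier than links 1 and 3. So link 2 was selected first in slot $\tau-1$. In that slot $w_2\ge w_P$, which implies $w_P\ge(1+2\eta)w_1$. Therefore
$$w_P(\tau)-w_1(\tau)\ \ge\ \tfrac32\eta\omega-d_2\ \ge\ \eta\omega.$$
Thus link 3 is selected first at $\tau$, and $w_3(\tau)-w_1(\tau)\ge\eta\omega$. This difference is nonpositive at $t_2$, and it changes by at most $2d_3$ per slot. Hence $t_2-\tau\ge\eta\omega/(2d_3)$, a contradiction. ∎

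Let $Z=z_1/\alpha+z_3$. Since $\eta\le\delta/2$, arrivals add at least $1+\delta$ to $Z$ in every slot. Service removes at most 1 in a $\mathsf P$ or $\mathsf T$ slot, and at most 2 in an $\mathsf S$ slot. In the setting of Lemma 3, we therefore have
$$Z(t)\ge Z(t_0)+\delta(t-t_0)-N\qquad(t_0\le t\le t_2).$$
Since $w_3(t_0)\le\omega$, we have $\omega\le Z(t_0)\le3\omega$, and so $N\le Z(t_0)/2$. Since $\delta^2\eta d_2/d_3=25$, we also have
$$N\le\frac{6\omega}{\delta d_2}\le\frac\delta2\cdot\frac{\eta\omega}{2d_3}\le\frac\delta2(t_2-t_0).$$

Start with $Z(0)\ge6d_2/\eta$. Until the first $\mathsf S$ slot, $Z$ gains at least $\delta$ per slot. From that slot on, apply Lemma 3 repeatedly, taking each $t_2$ as the next $t_0$. By induction, each $t_0$ satisfies $Z(t_0)\ge Z(0)+\delta t_0/2$, so the hypothesis on $\omega$ holds. It follows that $Z(t)\ge\delta t/4$ for all $t$. Hence $\gamma_M^*\le\frac34+3\delta$.

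### B. The lower bound

Fix $K>0$. We show that, for all large $M$, the network is stable for every $\lambda\in(\frac34+\frac KM)\Lambda$. The constants in $O(\cdot)$ below depend only on $K$.

We may assume that neither case of Appendix C applies. Then (6) gives
$$\ell_1\le\tfrac14+O(1/M),\qquad\tfrac12\le\ell_2\le\tfrac12+\tfrac{2K}M,\qquad\ell_3\le\tfrac12+\tfrac{2K}M.$$
Let $B\ge24K$ be a constant, to be chosen in terms of $K$. Put $\theta=B/M$ if $|\ell_2-\ell_3|\le1/(64B)$, and $\theta=0$ otherwise. Put $C=8M\theta$. In both cases, for large $M$,
$$(1-\theta)\ell_3\le\tfrac12-\tfrac B{3M},\qquad(1+\theta)(1-\ell_3)\ge\tfrac12+\tfrac B{3M},\qquad C|\ell_2-\ell_3|\le\tfrac18.\tag{7}$$

Define $v=(w_3-w_1)/d_3=z_3-z_1/M^2$ and $v^-=\max(-v,0)$. Let
$$\phi=\min\Big(z_2+v^-,\ \frac{z_1}{2M^4}\Big),\qquad F=2z_1+\max\Big\{(1+\theta)v,\ \tfrac32z_2+(1-\theta)v+C\phi\Big\}.$$
The function $F$ is Lipschitz and positively homogeneous. The second term of the maximum shows that it is positive away from zero.

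Consider a fluid path at a time with $z\ne0$. We have $\dot v=\dot z_3+O(M^{-2})$ and
$$2\dot z_1\le-\tfrac32x_S-\tfrac12x_P+\tfrac12x_T+O(1/M).\tag{8}$$
This includes the case $z_1=0$, in which $x_T=1$.

If $x_P>0$, then the pair is heaviest. So $yw_1\le w_2\le w_P$ and $w_3\le w_P\le(1+2\eta)w_1$. Consequently
$$x_P>0\ \Longrightarrow\ z_2>0,\quad\phi=\frac{z_1}{2M^4},\quad2\theta v\le C\phi.\tag{9}$$

Next we claim that
$$\dot\phi\le|\ell_2-\ell_3|+O(M^{-2}),\qquad\text{and}\qquad\dot\phi=O(M^{-4})\ \text{ if }x_P>0.\tag{10}$$
Both statements are clear when $\phi=z_1/(2M^4)$. Otherwise $w_2<w_1/2$, so only links 1 and 3 can be heaviest. There are three possibilities.

* If $v<0$, then $x_S=1$ and $\dot\phi=\ell_2-\ell_3+O(M^{-2})$.
* If $v>0$, then $x_T=1$ and $\dot\phi\le0$.
* If $v=0$, then $\dot v=0$ gives $x_T=\ell_3+O(M^{-2})$, and $\dot\phi\le(\ell_2-x_T)^+$.

This proves (10). We now bound the drift of $F$.

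*Suppose the first term attains the maximum in $F$.* Then $2\theta v\ge\frac32z_2+C\phi$, so $x_P=0$ by (9). If $z_3=0$, the same inequality gives $z_2=0$, and so $x_S=1$. Hence $\dot z_3\le\ell_3-x_T$ whether or not $z_3=0$. By (7) and (8),
$$\dot F\le x_S\big(-\tfrac32+(1+\theta)\ell_3\big)+x_T\big(\tfrac12-(1+\theta)(1-\ell_3)\big)+O(1/M)\le-\frac B{3M}+O(1/M).$$

*Suppose the second term is strictly larger.* Then either $z_2>0$, or $z_2=0$ and $v<0$, in which case $x_S=1$. Either way, $\dot z_2\le\frac12x_S-\frac12x_T+O(1/M)$. We also have $\dot z_3\le\ell_3(x_S+x_P)$. By (7) and (8),
$$\dot F\le-\tfrac14(x_S+x_T)-\frac B{3M}x_P+C\dot\phi+O(1/M).$$
By (7) and (10), for large $M$ this is at most $-\frac18+O(1/M)$ if $x_P=0$, and at most $-\frac B{3M}+O(1/M)$ if $x_P>0$.

Choose $B$ large in terms of $K$, and then $M$ large. The drift is uniformly negative, and Lemma 1 gives stability. Hence $\gamma_M^*\ge\frac34+\frac KM$ for all large $M$. Since $K$ was arbitrary, the theorem follows. ∎
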